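\documentclass[notitlepage, 11pt]{article}
\usepackage{latexsym, amsmath, amssymb, amsfonts}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\hfill $\Box$ \bigskip}

\title{Minimizing Lifetime Poverty by Starting from the Investment Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cohen and Young determined how an individual with an exponential lifetime should invest in a Black--Scholes market to minimize her expected poverty plus a penalty for ruin, when poverty is a one-step function of wealth and consumption is either constant or proportional to wealth. We give a short proof of their solution, under their assumptions on the parameters, that covers both rates of consumption at once. We begin with an investment strategy and compute a poverty function and a penalty for which it is optimal. Convexity and smooth fit then hold by construction, and no free-boundary problem or Legendre transform is needed. The proof also shows that their lower bound on the penalty for ruin can be dropped.
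\end{abstract}

\section{Introduction}\label{sec1}

In \cite{CY}, Cohen and Young considered an individual who pays a running cost $l$ while her wealth is at or below a {\it poverty level} $d$, and a penalty $\rho$ if her wealth falls to a {\it ruin level} $a < d$ before she dies. Their main result gives her minimum expected cost and her optimal investment strategy in semi-explicit form, for constant consumption (Theorem 4.1 there) and for proportional consumption (Theorem 4.2). In this paper, we obtain both theorems from one short argument.

The proof in \cite{CY}, which is the only one known to us, follows the method that Bayraktar and Young \cite{BY2010} used for the special case of lifetime occupation.\footnote{The underlying problem of lifetime ruin is solved in Young \cite{Young2004}. For related criteria, see Angoshtari et al.\ \cite{ABY} and Liang and Young \cite{LY}. Recently, Sekine and Wunsch \cite{SW} minimized the time spent in drawdown relative to a benchmark by joining two auxiliary value functions through smooth fit; they also prove strong existence under the resulting discontinuous feedback.} One poses a second-order problem with two free boundaries, solves it on two intervals, and eliminates the unknown constants from the matching conditions. One then shows that the remaining equation has a unique root, checks by computation that the solution is concave, takes the Legendre transform, and appeals to a verification lemma. Each rate of consumption is treated separately.

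We work in the opposite direction. Consider a strategy that agrees with the ruin-minimizing strategy above $d$ and exceeds it by a smooth amount below $d$. One differentiation and one completed square show that {\it every} such strategy is optimal for an explicit running cost and penalty. The value function is automatically convex and continuously differentiable, because its derivative is minus the exponential of an integral formed from the strategy. To make the running cost equal to $l$, we solve a first-order linear equation. This leaves one parameter, and the penalty is visibly a decreasing function of it, with range $(0, \infty)$. In particular, the assumption $\rho \ge l/\lambda$ of \cite{CY}, in which $\lambda$ is the hazard rate, is not needed.

Recovering an objective from a strategy is an old idea in the theory of expected utility.\footnote{See Black \cite{Black} and He and Huang \cite{HH}.} Closest to our use of it is the heuristic calculation of Cox et al.\ \cite[Section 3.1]{CHO}, who integrate the strategy to obtain the marginal value of wealth and then solve for a running reward. Describing wealth and value parametrically, with a constant fixed by the payoff at bankruptcy, goes back at least to Karatzas et al.\ \cite{KLSS}. The form of the answer is due to \cite{CY}, and our use of It\^o's formula is the usual one, as in \cite{BY2010}. What we add is formula \eqref{implied} for the running cost in terms of the excess investment, and the proof built on it.

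We proceed as follows. Section \ref{sec2} states the problem and proves a verification lemma that takes a strategy as its input. In Section \ref{sec3}, we choose the strategy, prove the main theorem, and read off how the strategy depends on $l$ and $\rho$. Section \ref{sec4} concludes.

\section{The model}\label{sec2}

Section \ref{sec21} recalls the model of \cite{CY} in notation that suits both rates of consumption. Section \ref{sec22} contains the verification lemma.

\subsection{Background and statement of problem}\label{sec21}

A riskless asset earns interest at the rate $r > 0$, and the price of a risky asset is a geometric Brownian motion with drift $\mu > r$ and volatility $\sigma > 0$, driven by a standard Brownian motion $B$. The individual holds the amount $\pi_t$ in the risky asset at time $t$. We call $\{\pi_t\}$ {\it admissible} if it is progressively measurable for the augmented filtration of $B$ and $\int_0^t \pi_s^2 \, ds < \infty$ almost surely for every $t$. She receives income at the rate $A \ge 0$ and consumes at the rate $c(w)$ when her wealth is $w$. Throughout, we are in one of the two cases solved in \cite{CY}.
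\begin{itemize}
\item[(C)] $c(w) \equiv c$. We set $\nu = r$ and $b = w_s = \frac{c-A}{r}$, and we assume $a < d < b$.
\item[(P)] $c(w) = \kappa w$ with $\kappa > r$. We set $\nu = r - \kappa$, $b = \frac{A}{\kappa - r}$, and $w_s = \infty$, and we assume $b < a < d$.
\end{itemize}
Here, $w_s$ is the {\it safe level}. In both cases, $rw - c(w) + A = -\nu(b-w)$, so wealth follows
\begin{equation}\label{wealth}
dW_t = \left[ (\mu - r)\pi_t - \nu (b - W_t) \right] dt + \sigma \pi_t \, dB_t, \qquad W_0 = w \ge a.
\end{equation}

Let $\tau_a = \inf\{t \ge 0 : W_t \le a\}$. The time of death is independent of $B$ and exponential with rate $\lambda > 0$, so it acts as a discount factor. The expected cost and the {\it value function} are
\begin{equation}\label{value}
J(w; \{\pi_t\}) = \E^w \left[ \int_0^{\tau_a} e^{-\lambda t} \, l(W_t) \, dt + \rho \, e^{-\lambda \tau_a} \right], \qquad V(w) = \inf_{\{\pi_t\}} J(w; \{\pi_t\}),
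\end{equation}
in which the infimum is over admissible strategies and $\rho > 0$. Until Section \ref{sec3}, the {\it poverty function} $l(\cdot)$ may be any bounded, non-negative Borel function that vanishes on $(d, \infty)$.

Define $m = \frac{1}{2} \left( \frac{\mu - r}{\sigma} \right)^2$. Let $\beta_1 > 0 > \beta_2$ be the roots of $m \beta^2 - (\nu - \lambda + m) \beta - \lambda$, and write $\Delta = \beta_1 - \beta_2$. Evaluating this quadratic at $0$ and at $1$ gives
\begin{equation}\label{roots}
\lambda = - m \beta_1 \beta_2, \qquad \nu = m (\beta_1 - 1)(1 - \beta_2).
\end{equation}
Thus, $\beta_1 > 1$ in case (C) and $\beta_1 < 1$ in case (P). In both cases, the affine function
\begin{equation*}
p^0(w) := (\beta_1 - 1)(b - w)
\end{equation*}
is positive on $[a, w_s)$. The strategy $\pi^0 = \frac{\mu - r}{\sigma^2} \, p^0$ minimizes the probability of lifetime ruin \cite{Young2004}, although we do not use this fact.

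\subsection{Verification lemma}\label{sec22}

We rely on two general facts from stochastic calculus.
\begin{itemize}
\item[(F1)] It\^o's formula for continuous semimartingales holds for any $f \in \mathcal{C}^1$ whose derivative is locally absolutely continuous, with any Borel version of the second derivative; see \cite[Section 3.7]{KS}.
\item[(F2)] Let $f_1$ and $f_2$ be bounded Borel functions on $\R$. If $f_2$ has bounded variation, has constant sign, and is bounded away from $0$, then $dZ_t = f_1(Z_t) \, dt + f_2(Z_t) \, dB_t$ has a strong solution from every starting point. This is Nakao's pathwise uniqueness theorem \cite{Nakao}, combined with weak existence and the Yamada--Watanabe theorem \cite[Sections 5.3 and 5.5]{KS}.
\end{itemize}
We need (F2) only to show that the optimally controlled wealth exists, a point left implicit in \cite{CY}.

\begin{lemma}\label{lem:verf}
Let $y_d > 0$, and let $q \ge 0$ be a function that is $\mathcal{C}^1$ on $[a, d]$ and zero on $(d, w_s)$. On $[a, w_s)$, define $p = p^0 + q$ and
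\begin{equation}\label{yQK}
y(w) = y_d \exp \left( \int_w^d \frac{dx}{p(x)} \right), \qquad Q(w) = \int_w^d \frac{q(x) y(x)}{p(x)} \, dx, \qquad K = \frac{p^0 y + Q}{\beta_1}.
\end{equation}
Suppose that the poverty function on $[a, w_s)$ and the penalty for ruin are
\begin{equation}\label{implied}
l(\cdot) = m \left( q y - \beta_2 Q \right), \qquad \rho = K(a).
\end{equation}
Then, $V = K$ and $V_w = -y$ on $[a, w_s)$. Moreover, with $\pi^* = \frac{\mu - r}{\sigma^2} \, p$, the feedback rule $\pi^*_t = \pi^*(W^*_t)$, $t < \tau_a$, defines an admissible, optimal strategy. In case {\rm (C)}, $V = 0$ on $[b, \infty)$, and $\pi^* = 0$ is optimal there.
\end{lemma}

\noindent \textbf{Proof.}
The functions $y$, $Q$, and $K$ are continuous. For $w \ne d$, we have $y_w = -y/p$ and
\begin{equation*}
\beta_1 K_w = -(\beta_1 - 1) y - \frac{p^0 y}{p} - \frac{q y}{p} = - \beta_1 y.
\end{equation*}
Hence, $K$ is $\mathcal{C}^1$ with $K_w = -y$, and we may take $K_{ww} = y/p > 0$. Above the poverty level,
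\begin{equation}\label{above}
y(w) = y_d \left( \frac{b - w}{b - d} \right)^{\frac{1}{\beta_1 - 1}}, \qquad K(w) = \frac{p^0(w) y(w)}{\beta_1}, \qquad d < w < w_s.
\end{equation}
In case (C), both expressions tend to $0$ as $w \to b-$, and we set $K = K_{ww} = \pi^* = 0$ on $[b, \infty)$. In either case, $0 \le K \le \rho$ on $[a, \infty)$. The derivative $K_w$ is bounded, continuous, monotone, and $\mathcal{C}^1$ except at $d$ and $b$, so it is locally absolutely continuous.

By \eqref{roots}, $\nu(b - w) = m(1 - \beta_2) p^0$ and $\lambda K = -m \beta_2 (p^0 y + Q)$. Therefore, for $w \in [a, w_s)$ and $\pi \in \R$, completing the square gives
\begin{align*}
\mathcal{L}^\pi K &:= \left[ (\mu - r) \pi - \nu (b - w) \right] K_w + \tfrac{1}{2} \sigma^2 \pi^2 K_{ww} - \lambda K \\
&= \tfrac{1}{2} \sigma^2 K_{ww} (\pi - \pi^*)^2 - m p y + m (1 - \beta_2) p^0 y + m \beta_2 (p^0 y + Q) \\
&= \tfrac{1}{2} \sigma^2 K_{ww} (\pi - \pi^*)^2 - l(w).
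\end{align*}
For $w \ge w_s$, the first and last lines both vanish, so the identity holds on $[a, \infty)$.

Let $\{\pi_t\}$ be admissible, and let $T_n = \tau_a \wedge n \wedge \inf\{ t : \int_0^t \pi_s^2 \, ds \ge n \}$. Apply (F1) to $e^{-\lambda t} K(W_t)$ on $[0, T_n]$ and take expectations; the stochastic integral has mean zero. As $n \to \infty$, $T_n$ increases to $\tau_a$, and $e^{-\lambda T_n} K(W_{T_n})$ converges boundedly to $\rho e^{-\lambda \tau_a}$. By bounded and monotone convergence,
\begin{equation*}
J(w; \{\pi_t\}) = K(w) + \frac{\sigma^2}{2} \, \E^w \left[ \int_0^{\tau_a} e^{-\lambda t} K_{ww}(W_t) \left( \pi_t - \pi^*(W_t) \right)^2 dt \right].
\end{equation*}
Thus, $J \ge K$, with equality for any admissible strategy that follows the feedback rule.

It remains to produce such a strategy. If $w \ge w_s$, take $\pi_t \equiv 0$, under which wealth does not decrease. If $w < w_s$, let $u(z)$ be the value of $\frac{p(x)}{b - x}$ at $x = \max\{a, \, b - (b - w) e^z\}$. The function $u$ is $\mathcal{C}^1$ on a compact interval and constant on either side of it, and $u/(\beta_1 - 1) = p/p^0 \ge 1$. By (F2), there is a strong solution of
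\begin{equation*}
dZ_t = \left( \nu - 2m \, u(Z_t) - m \, u^2(Z_t) \right) dt - \sqrt{2m} \, u(Z_t) \, dB_t, \qquad Z_0 = 0.
\end{equation*}
By It\^o's formula, $W^*_t = b - (b - w) e^{Z_t}$ solves \eqref{wealth} with $\pi_t = \pi^*(W^*_t)$ until it reaches $a$; afterwards, set $\pi_t = 0$. This strategy is admissible because $W^*$ is continuous and $\pi^*$ is locally bounded. \qed

\section{Piecewise constant poverty function}\label{sec3}

From now on, for a constant $l > 0$,
\begin{equation}\label{step}
l(w) = l \, {\bf 1}_{\{a \le w \le d\}}.
\end{equation}
In Section \ref{sec31}, we find a one-parameter family of strategies for which \eqref{implied} yields this poverty function. In Section \ref{sec32}, we select the member whose penalty is $\rho$, and in Section \ref{sec33}, we compare the members.

\subsection{Related family of investment strategies}\label{sec31}

Formula \eqref{implied} tells us which $q$ to try. Because $dQ = q \, dy$, the running cost is constant when $d(qy) = \beta_2 \, q \, dy$, that is, when $q$ is a multiple of $y^{\beta_2 - 1}$. Then, $-y \, dw/dy = p^0(w) + q$ is a linear equation for $w$. Its solution, in the variable $s = y/y_d$, is \eqref{omega} below.

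We index the family by $\eta = y(d)/y(a)$. Define
\begin{equation*}
\phi(\eta) = (b - a) \eta^{\beta_1 - 1} - (b - d), \qquad \eta_0 = \left( \frac{b - d}{b - a} \right)^{\frac{1}{\beta_1 - 1}}.
\end{equation*}
The function $\phi$ is strictly increasing on $(0, \infty)$ because $p^0(a) > 0$. Also, $\phi(\eta_0) = 0 < d - a = \phi(1)$, so $0 < \eta_0 < 1$.

\begin{proposition}\label{prop:family}
Fix $\eta \in (\eta_0, 1)$, and set $q_d = \frac{\Delta \, \phi(\eta)}{1 - \eta^{\Delta}}$ and $y_d = \frac{l}{m q_d}$. The function
\begin{equation}\label{omega}
\omega(s) = b - s^{\beta_1 - 1} \left[ b - d + \frac{q_d}{\Delta} \left( 1 - s^{-\Delta} \right) \right], \qquad 1 \le s \le 1/\eta,
\end{equation}
decreases strictly from $d$ to $a$ and has a $\mathcal{C}^1$ inverse $s = s(w)$. If we take $q = q_d \, s^{\beta_2 - 1}$ on $[a, d]$ in \eqref{yQK}, then, on that interval,
\begin{equation}\label{short}
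y = y_d \, s, \qquad m (qy - \beta_2 Q) = l, \qquad K = \frac{p^0 y}{\beta_1} + \frac{l}{\lambda} \left( 1 - s^{\beta_2} \right).
\end{equation}
\end{proposition}

\noindent \textbf{Proof.}
The bracket in \eqref{omega} moves monotonically from $b - d$ to $(b - a) \eta^{\beta_1 - 1}$. Hence, $\omega(1) = d$ and $\omega(1/\eta) = a$. Both endpoint values of the bracket have the sign of $\beta_1 - 1$, so $p^0(\omega(s)) > 0$ throughout, and
\begin{equation*}
- s \, \omega_s(s) = p^0(\omega(s)) + q_d \, s^{\beta_2 - 1} > 0.
\end{equation*}
Thus, $\omega$ has a $\mathcal{C}^1$ inverse, which satisfies $s_w = -s/p$ and $s(d) = 1$. It follows that $y = y_d \, s$ and
\begin{equation*}
qy = \frac{l}{m} \, s^{\beta_2}, \qquad Q = q_d \, y_d \int_1^s t^{\beta_2 - 1} \, dt = \frac{l}{m \beta_2} \left( s^{\beta_2} - 1 \right).
\end{equation*}
Together with $\lambda = -m \beta_1 \beta_2$, these give \eqref{short}. \qed

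\subsection{Relation between the family and the penalty for ruin}\label{sec32}

At $w = a$, we have $s = 1/\eta$, so \eqref{short} gives $K(a) = l \, R(\eta)$, in which
\begin{equation}\label{R}
R(\eta) = \frac{p^0(a)}{m \beta_1 \Delta} \cdot \frac{1 - \eta^{\Delta}}{\eta \, \phi(\eta)} + \frac{1 - \eta^{-\beta_2}}{\lambda}.
\end{equation}
We must therefore solve $l \, R(\eta) = \rho$. The next proposition does so, and it identifies the solution with the zero of the function used in \cite{CY}, namely,
\begin{align*}
g(\eta) = {} & \beta_1 (1 - \beta_2)(b - a) \frac{l}{\lambda} \, \eta^{\Delta} + \Delta (b - a) \left( \rho - \frac{l}{\lambda} \right) \eta^{\beta_1} - \Delta (b - d) \frac{l}{\lambda} \, \eta^{1 - \beta_2} \\
& - \Delta (b - d) \left( \rho - \frac{l}{\lambda} \right) \eta + \beta_2 (\beta_1 - 1)(b - a) \frac{l}{\lambda}.
\end{align*}

\begin{proposition}\label{prop:root}
For every $\rho > 0$, the equation $l \, R(\eta) = \rho$ has a unique solution $y_{da} \in (\eta_0, 1)$. It is the only zero of $g$ in $(\eta_0, 1)$ and, if $\rho \ge l/\lambda$, the only zero of $g$ in $(0, 1)$.
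\end{proposition}

\noindent \textbf{Proof.}
On $(\eta_0, 1)$, both $1 - \eta^\Delta$ and $1 - \eta^{-\beta_2}$ decrease to $0$, while $\eta \, \phi(\eta)$ increases from $0$. Thus, $R$ decreases continuously and strictly from $\infty$ to $0$, which proves the first claim. Next, by using $\beta_1 (1 - \beta_2) = \Delta - \beta_2 (\beta_1 - 1)$, we group the terms of $g$ as
\begin{equation*}
g(\eta) = \Delta \, \eta \, \phi(\eta) \left( \rho - \frac{l}{\lambda} + \frac{l}{\lambda} \, \eta^{-\beta_2} \right) + \beta_2 \, p^0(a) \, \frac{l}{\lambda} \left( 1 - \eta^{\Delta} \right).
\end{equation*}
On $(\eta_0, 1)$, this equals $\Delta \, \eta \, \phi(\eta) \left( \rho - l \, R(\eta) \right)$ by \eqref{roots}. If $\rho \ge l/\lambda$ and $0 < \eta \le \eta_0$, then the first term is non-positive and the second is negative. \qed

The problem is now solved: for $\eta = y_{da}$, the value function is given by \eqref{above} and \eqref{short}. The following theorem rewrites this solution in the form in which Cohen and Young stated it.

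\begin{theorem}\label{thm:main}
Assume {\rm (C)} or {\rm (P)}, let $l(\cdot)$ be given by \eqref{step}, and let $\rho > 0$. With $y_{da}$ as in Proposition \ref{prop:root}, define
\begin{align*}
y_a &= \frac{\beta_1}{\beta_1 - 1} \cdot \frac{\frac{l}{\lambda} \, y_{da}^{-\beta_2} + \rho - \frac{l}{\lambda}}{b - a}, \qquad \qquad y_d = y_a \, y_{da}, \\
k_1 &= - \frac{1 - \beta_2}{\Delta} (b - a) \, y_a^{1 - \beta_1} - \frac{\beta_2}{\Delta} \left( \rho - \frac{l}{\lambda} \right) y_a^{-\beta_1}, \\
k_2 &= - \frac{\beta_1 - 1}{\Delta} (b - a) \, y_a^{1 - \beta_2} + \frac{\beta_1}{\Delta} \left( \rho - \frac{l}{\lambda} \right) y_a^{-\beta_2}.
\end{align*}
For each $w \in [a, d]$, there is a unique $y = y(w) \in [y_d, y_a]$ such that
\begin{equation}\label{yw}
k_1 \beta_1 y^{\beta_1 - 1} + k_2 \beta_2 y^{\beta_2 - 1} + b = w.
\end{equation}
The value function \eqref{value} is
\begin{equation}\label{V}
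V(w) = \begin{cases}
k_1 (1 - \beta_1) y^{\beta_1}(w) + k_2 (1 - \beta_2) y^{\beta_2}(w) + \dfrac{l}{\lambda}, & a \le w \le d, \\[2ex]
\dfrac{\beta_1 - 1}{\beta_1} (b - d) \, y_d \left( \dfrac{b - w}{b - d} \right)^{\frac{\beta_1}{\beta_1 - 1}}, & d < w < w_s,
\end{cases}
\end{equation}
and it is attained by the admissible feedback strategy $\pi^*_t = \pi^*(W^*_t)$, in which
\begin{equation}\label{pi}
\pi^*(w) = \frac{\mu - r}{\sigma^2} \cdot \begin{cases}
k_1 \beta_1 (1 - \beta_1) y^{\beta_1 - 1}(w) + k_2 \beta_2 (1 - \beta_2) y^{\beta_2 - 1}(w), & a \le w \le d, \\[1ex]
(\beta_1 - 1)(b - w), & d < w < w_s.
\end{cases}
\end{equation}
In case {\rm (C)}, the second lines of \eqref{V} and \eqref{pi} also hold at $w = w_s$.
\end{theorem}

When $\rho \ge l/\lambda$, case (C) is Theorem 4.1 of \cite{CY}. Case (P) is Theorem 4.2 of \cite{CY}, in which $\beta_i$, $y$, $g$, $k_1$, and $k_2$ are called $\gamma_i$, $z$, $h$, $k_5$, and $k_6$.

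\bigskip \noindent \textbf{Proof of Theorem \ref{thm:main}.}
Take $\eta = y_{da}$ in Proposition \ref{prop:family}. Then, both conditions in \eqref{implied} hold, so Lemma \ref{lem:verf} shows that $V = K$ and that $\frac{\mu - r}{\sigma^2} \, p$ is optimal. Only the notation remains to be matched.

By \eqref{short}, the equation $K(a) = \rho$ says that $y(a) = y_a$. Hence, $y(d) = \eta \, y(a)$ is the $y_d$ of the theorem, and the formulas for $w > d$ follow from \eqref{above} and $q = 0$.

On $[a, d]$, substituting $s = y/y_d$ in \eqref{omega} gives \eqref{yw} with some constants $\tilde k_1, \tilde k_2$ in place of $k_1, k_2$. The solution in $[y_d, y_a]$ is unique because $\omega$ is strictly decreasing. By \eqref{short}, $V - l/\lambda$ is then a linear combination of $y^{\beta_1}$ and $y^{\beta_2}$, and the relation $dV/dy = -y \, dw/dy$ shows that the coefficients are $\tilde k_i (1 - \beta_i)$. This gives \eqref{V}, and $p = -y \, dw/dy$ gives \eqref{pi}, both with the constants $\tilde k_i$. Finally, at $w = a$, equations \eqref{yw} and \eqref{V} read
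\begin{equation*}
\beta_1 \tilde k_1 y_a^{\beta_1} + \beta_2 \tilde k_2 y_a^{\beta_2} = -(b - a) y_a, \qquad (1 - \beta_1) \tilde k_1 y_a^{\beta_1} + (1 - \beta_2) \tilde k_2 y_a^{\beta_2} = \rho - \frac{l}{\lambda}.
\end{equation*}
This linear system for $\tilde k_i y_a^{\beta_i}$ has determinant $\Delta$, and Cramer's rule yields $\tilde k_i = k_i$. \qed

\begin{remark}
The assumption $\rho \ge l/\lambda$ is made in \cite{CY} so that the individual will not prefer ruin to continued poverty. In cases {\rm (C)} and {\rm (P)}, with the poverty function \eqref{step}, we have $V_w = -y < 0$ on $[a, w_s)$ for every $\rho > 0$. Thus, $V(w) < \rho$ for all $w > a$, and immediate ruin is strictly worse than investing optimally, however small the penalty.
\end{remark}

\subsection{Properties of the optimal investment strategy}\label{sec33}

Because the proof works directly with the excess of $\pi^*$ over $\pi^0$, it also gives the comparisons with respect to $l$ and $\rho$ found in Sections 4.1.3 and 4.2.3 of \cite{CY}.

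\begin{corollary}
In the setting of Theorem \ref{thm:main}, $\pi^* = \pi^0$ on $(d, w_s)$. On $[a, d]$, the difference $\pi^* - \pi^0$ is positive and depends on $l$ and $\rho$ only through $l/\rho$. It increases strictly with $l/\rho$ and tends to $0$ uniformly as $l/\rho \to 0$.
\end{corollary}

\noindent \textbf{Proof.}
The difference is $\frac{\mu - r}{\sigma^2} \, q$, in which $q = 0$ above $d$ and $q = q_d \, s^{\beta_2 - 1} \in (0, q_d]$ on $[a, d]$. It is determined by $\eta = R^{-1}(\rho/l)$. Both $\eta$ and $q_d$ increase strictly with $l/\rho$, and as $l/\rho \to 0$, we have $\eta \to \eta_0$ and $q_d \to 0$. Finally, raising $q_d$ weakly lowers the decreasing function $\omega$ in \eqref{omega}, hence also its inverse $s(w)$, and so it strictly raises $q_d \, s^{\beta_2 - 1}$. \qed

\section{Conclusions}\label{sec4}

We rederived Cohen and Young's solution for a one-step poverty function, under constant and under proportional consumption, by asking for which costs a given strategy is optimal. The answer, $l(\cdot) = m(qy - \beta_2 Q)$, reduces the problem to a first-order linear equation and the inversion of a decreasing function, for any positive penalty for ruin.

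The same formula accounts for the myopia observed in \cite{CY}. The running cost that it assigns to a level of wealth vanishes as soon as there is no excess investment at or above that level. Therefore, the ruin-minimizing strategy above the poverty level is compatible with every choice of $q$ in Lemma \ref{lem:verf}, and the values of $l$ and $\rho$ affect investment only while the individual is in poverty.

\begin{thebibliography}{99}

\bibitem{ABY}
Bahman Angoshtari, Erhan Bayraktar, and Virginia~R. Young.
\newblock Minimizing the expected lifetime spent in drawdown under proportional consumption.
\newblock arXiv:1508.01914, 2015.

\bibitem{BY2010}
Erhan Bayraktar and Virginia~R. Young.
\newblock Optimal investment strategy to minimize occupation time.
\newblock {\em Annals of Operations Research}, 176(1):389--408, 2010.

\bibitem{Black}
Fischer Black.
\newblock Individual investment and consumption under uncertainty.
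\newblock In D.~L. Luskin, editor, {\em Portfolio Insurance: A Guide to Dynamic Hedging}. Wiley, New York, 1988.

\bibitem{CY}
Asaf Cohen and Virginia~R. Young.
\newblock Minimizing lifetime poverty with a penalty for bankruptcy.
\newblock arXiv:1509.01694, 2015.

\bibitem{CHO}
Alexander M.~G. Cox, David Hobson, and Jan Ob{\l}\'oj.
\newblock Utility theory front to back -- inferring utility from agents' choices.
\newblock arXiv:1101.3572, 2011.

\bibitem{HH}
Hua He and Chi-fu Huang.
\newblock Consumption-portfolio policies: an inverse optimal problem.
\newblock {\em Journal of Economic Theory}, 62(2):257--293, 1994.

\bibitem{KLSS}
Ioannis Karatzas, John~P. Lehoczky, Suresh~P. Sethi, and Steven~E. Shreve.
\newblock Explicit solution of a general consumption/investment problem.
\newblock {\em Mathematics of Operations Research}, 11(2):261--294, 1986.

\bibitem{KS}
Ioannis Karatzas and Steven~E. Shreve.
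\newblock {\em Brownian Motion and Stochastic Calculus}.
\newblock Springer-Verlag, New York, second edition, 1991.

\bibitem{LY}
Xiaoqing Liang and Virginia~R. Young.
\newblock Minimizing the probability of lifetime exponential Parisian ruin.
\newblock arXiv:2104.12638, 2021.

\bibitem{Nakao}
Shintaro Nakao.
\newblock On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations.
\newblock {\em Osaka Journal of Mathematics}, 9(3):513--518, 1972.

\bibitem{SW}
Jun Sekine and Marcus Wunsch.
\newblock Minimizing the time spent in critical benchmark-relative drawdown.
\newblock arXiv:2607.11335, 2026.

\bibitem{Young2004}
Virginia~R. Young.
\newblock Optimal investment strategy to minimize the probability of lifetime ruin.
\newblock {\em North American Actuarial Journal}, 8(4):106--126, 2004.

\end{thebibliography}

\end{document}
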